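# Symmetric control of large 1D networks of double integrators: what time-varying heterogeneity does to the stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a line of $N$ double-integrator agents that hold a rigid formation using relative position and velocity from their two nearest neighbors. With constant gains that weight both neighbors equally, the stability margin is of order $1/N^2$. Heterogeneity of the gains does not change this, and the known remedy is front-back asymmetry. We ask whether heterogeneity that varies in time can replace asymmetry. We keep the control symmetric at every instant and modulate only the position gains, in open loop. The nominal gains are proportional to the masses and satisfy $b_0^2\le m_0k_0/2$, and $N$ is large. An explicit standing-wave modulation of relative size $O(1/\log N)$ gives a margin of at least $c/(N\log^2N)$. It cuts the settling time from order $N^2$ to $O(N\log^3N)$, which is optimal up to logarithms, and it lowers the disturbance gain. We then show that a modulation of relative size of order $1/N$ is necessary and sufficient for a margin independent of $N$. At that size the largest possible margin is attained with bounded overshoot, even though all agents but one use the same modulation and the last deviates arbitrarily little. This second design is an existence result, with no bound on its period.

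## I. Introduction

This paper concerns the decay of formation errors in a platoon of $N$ double integrators, each coupled to its predecessor and its follower. A control law is *symmetric* if every agent weights these two neighbors equally. It is *heterogeneous* if the weights differ from agent to agent.

Hao and Barooah [1], following [2], compared the two ways of departing from uniform gains in a PDE model of the platoon. They found that heterogeneity leaves the $1/N^2$ scaling of the stability margin intact. Asymmetry in the velocity gains improves it to $1/N$, and equal asymmetry in position and velocity makes it independent of $N$; see also [3]. The last design has a price. Herman *et al.* [4] proved, for identical vehicles with time-invariant controllers, that a uniform Laplacian gap forces exponential growth of the $H_\infty$ norm. Herman, Knorn and Ahlén [5] showed that asymmetry in velocity alone improves the disturbance scaling. All of these designs use constant gains.

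We ask whether the ineffectiveness of heterogeneity is a property of symmetric control or only of constant gains. It turns out to be the latter. Within the class of gains specified in Section II, and for large $N$, we prove the following.

- A modulation shared by all agents never improves the margin, whatever its size. A modulation of relative size at most $b/(3N)$, where $b$ is the normalized velocity gain, can at most double it.
- A small, explicit standing wave in the position gains gives margin $1/N$ and settling time $N$, up to logarithms.
- Modulation of relative size $14b/N$, with arbitrarily little heterogeneity at one agent, gives the largest possible margin $b(1-1/(2N))$. The disturbance gain remains $O(N^3)$, as for constant symmetric gains.

The closest earlier idea is the *parametric anti-resonance* of Tondl [6] and Dohnal and Verhulst [7]. There, a stiffness that oscillates at the difference of two natural frequencies lets one mode borrow damping from another. It is a form of vibrational control [8], [9], and its analysis concerns a fixed number of modes. In a long platoon many modes resonate at once, and the same frequency also excites the first mode parametrically. We need estimates uniform in $N$.

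Our first design enhances dissipation by sending errors to short wavelengths, as mixing does in fluids [10]. Its proof uses a resonant normal form and a positive commutator, a combination that Maspero [11] used to obtain energy cascades in undamped equations. The second design equalizes Floquet exponents. This idea appears in the work of Bochi and Bonatti [12] and in the semigroup theory of San Martin and Tonelli [13]. To our knowledge, the scaling laws below are new.

Section II states the problem and the results, and Section III derives a modal model. Section IV proves the limitations, Section V treats the two designs, and Section VI summarizes. Four lemmas are proved in the Appendix.

## II. Problem statement and main results

### A. Problem statement

Agent $i\in\{1,\dots,N\}$, $N\ge2$, has mass $m_i$ and tracking error $p_i$. Set $p_0=0$ for the reference agent and $p_{N+1}=p_N$ at the tail, and let

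$$(Lp)_i=(p_i-p_{i-1})+(p_i-p_{i+1}).$$

The symmetric control law of [1] gives $m_i\ddot p_i=-k_i(Lp)_i-b_i(L\dot p)_i$. We choose

$$k_i(t)=\frac{m_i}{m_0}k_0\,(1+u_i(t)),\qquad b_i=\frac{m_i}{m_0}b_0 .$$

Measure time in units of $\sqrt{m_0/k_0}$ and put $b=b_0/\sqrt{m_0k_0}$. With an acceleration disturbance $d$, the closed loop is

$$\ddot p=-(I+U(t))Lp-bL\dot p+d,\qquad U=\operatorname{diag}(u_1,\dots,u_N).\tag{1}$$

**Throughout, $0<b\le1/\sqrt2$.** The nominal gains in the examples of [1] have $b=1/2$. The positive constants $c,C,N_0$ and those in $O(\cdot)$ depend only on $b$.

**Definition 1.** A *schedule* is a bounded, piecewise continuous function $U(t)$. Its *depth* is $\sup_{i,t}|u_i(t)|$. It is *common* if $u_1=\dots=u_N$.

A schedule is fixed in advance. It requires a shared clock and knowledge of $i$ and $N$, but no further measurements.

We measure the state $\psi=(p,\dot p)$ by its spacing and velocity errors,

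$$\|\psi\|^2=\sum_{i=1}^N\big[(p_i-p_{i-1})^2+\dot p_i^2\big].$$

Let $\Phi(t,t')$ be the transition matrix of (1).

**Definition 2.** The *stability margin* is $S=-\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|$. The *settling time* $T_s$ is the least $T$ such that $\|\Phi(t,0)\|\le1/2$ for all $t\ge T$. The *disturbance gain* $\mathcal L$ is the induced $L^2$ norm of $d\mapsto p$, with zero initial state.

For a stable system with constant gains, $S$ is the margin of [1]. Put

$$h=\frac{\pi}{2N+1},\qquad \gamma_1=2b\sin^2\frac h2\le\frac{\pi^2b}{8N^2},\qquad\bar\gamma=b\Big(1-\frac1{2N}\Big).$$

For $U=0$ we have $S=\gamma_1$, while $T_s$ has order $N^2$ and $\mathcal L$ has order $N^3$.

### B. Main results

The first result says what modulation cannot do.

**Theorem 1.** For the network (1):

1. Every schedule has $S\le\bar\gamma$.
2. Every common schedule has $S\le\gamma_1$.
3. Every schedule of depth at most $b/(3N)$ has $S\le2\gamma_1$.
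4. If $N\ge N_0$, every schedule of depth at most $1$ has $T_s\ge N/100$.

The second result comes within logarithms of the last bound. It uses the schedule

$$1+u_i(t)=\big[1+\delta\cos(2ht)\,(1+2\cos 2hi)\big]^2,\tag{2}$$

which has period $2N+1$ and depth $O(\delta)$.

**Theorem 2.** There are $c,C,N_0$ with the following property. Let $N\ge N_0$, $0<\delta\le c/\log N$ and $\sigma=c\delta/(N\log N)$. Under the schedule (2),

$$\|\Phi(t,t')\|\le C\sqrt N\,e^{-\sigma(t-t')}\quad(t\ge t'),\qquad \mathcal L\le CN^{3/2}\sigma^{-3/4}.$$

In particular, $\delta=c/\log N$ gives

$$S\ge\frac{c^2}{N\log^2N},\qquad T_s=O(N\log^3N),\qquad\mathcal L=O(N^{9/4}\log^{3/2}N).$$

The third result attains the first bound of Theorem 1.

**Theorem 3.** Let $N\ge N_0$ and $\eta>0$. There is a periodic schedule of depth at most $14b/N$, with

$$u_1=\dots=u_{N-1},\qquad |u_N-u_1|\le\eta,$$

whose period $T$ satisfies $\Phi(T,0)=e^{-\bar\gamma T}I$. Hence $S=\bar\gamma$. Moreover,

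$$\|\Phi(t,t')\|\le10\,e^{-\gamma_1(t-t')/4}\quad(t\ge t'),\qquad\mathcal L=O(N^3).$$

Thus the best margin rises from order $1/N^2$ to order $1$ between the depths $b/(3N)$ and $14b/N$. At the larger depth it equals $\gamma_1$ for $\eta=0$ and $\bar\gamma$ for every $\eta>0$. Arbitrarily weak heterogeneity therefore plays the role that arbitrarily weak asymmetry plays in [1].

Theorem 3 improves only the asymptotic rate. We do not bound $T$, and we do not claim that this rate is robust.

## III. Modal model of the closed-loop dynamics

We work with exact modes in place of a PDE approximation. Let $J=\operatorname{diag}(J_j)$ with $J_j=2j-1$. The matrix $L$ has the orthonormal eigenvectors and eigenvalues

$$\phi_j(i)=\frac{2\sin(J_jhi)}{\sqrt{2N+1}},\qquad\omega_j^2,\qquad\text{where }\ \omega_j=2\sin\frac{J_jh}2 .$$

Define

$$\gamma_j=\frac{b\omega_j^2}2,\qquad\nu_j=\sqrt{\omega_j^2-\gamma_j^2},\qquad r_j=\frac{\omega_j^2}{\nu_j}.$$

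The poles for $U=0$ are $-\gamma_j\pm\mathrm i\nu_j$, and both $\gamma_j$ and $\nu_j$ increase with $j$. We use the elementary bounds

$$\begin{gathered}\tfrac2\pi hJ_j\le\omega_j\le hJ_j,\qquad \omega_1\ge\tfrac1N,\qquad\omega_2\ge2\omega_1,\\ \omega_j\le3\omega_{j-1},\qquad\omega_j-\omega_{j-1}\le2h,\qquad\tfrac1{\sqrt2}\omega_j\le\nu_j\le\omega_j\le r_j\le\sqrt2\,\omega_j .\end{gathered}\tag{3}$$

Write $p=\sum q_j\phi_j$, and let $\hat U$ and $\hat d$ denote $U$ and $d$ in this basis. Set $\zeta_j=\nu_jq_j+\mathrm i(\dot q_j+\gamma_jq_j)$. Let $\Gamma,\Omega,R$ be the diagonal matrices with entries $\gamma_j,\nu_j,r_j$. Then (1) becomes

$$\dot\zeta=-(\Gamma+\mathrm i\Omega)\zeta-\mathrm i\,\hat UR\operatorname{Re}\zeta+\mathrm i\hat d.\tag{4}$$

Since $|\zeta_j|^2=\omega_j^2q_j^2+\dot q_j^2+2\gamma_jq_j\dot q_j$ and $\gamma_j\le b\omega_j$,

$$(1-b)\|\psi\|^2\le|\zeta|^2\le(1+b)\|\psi\|^2.\tag{5}$$

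In the variable $z=R^{1/2}\zeta$ the coupling matrix is symmetric:

$$\dot z=-(\Gamma+\mathrm i\Omega)z-\mathrm iR^{1/2}\hat UR^{1/2}\operatorname{Re}z+\mathrm iR^{1/2}\hat d.\tag{6}$$

We take $d=0$ until Section V-C.

## IV. Role of modulation depth and of common schedules

**Proof of Theorem 1.** *Part 1.* The state matrix has size $2N$ and trace $-b\operatorname{tr}L=-2N\bar\gamma$. Liouville's formula gives $\|\Phi(t,0)\|\ge e^{-\bar\gamma t}$.

*Part 2.* A common schedule decouples the modes. The transition matrix of the first mode has determinant $e^{-2\gamma_1t}$.

*Part 3.* Let the depth be $\rho\le b/(3N)\le b\omega_1/3$, and put $Q=|z_1|^2-\sum_{j\ge2}|z_j|^2$. By (6),

$$\tfrac12\dot Q+2\gamma_1Q\ge(\gamma_1-\rho r_1)|z_1|^2+\sum_{j\ge2}(\gamma_j-2\gamma_1-\rho r_j)|z_j|^2 .$$

By (3), $\rho r_1\le\gamma_1$. For $j\ge2$, both $2\gamma_1$ and $\rho r_j$ are at most $\gamma_j/2$. So the right side is nonnegative. A solution with $Q(0)=1$ then has $|z(t)|^2\ge Q(t)\ge e^{-4\gamma_1t}$.

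*Part 4.* Start from $p=0$ and $\dot p=\mathbf 1$, so that $\|\psi(0)\|^2=N$. The difference $e=p-t\mathbf 1$ solves (1) from rest, with a force of size at most $2t+1$ on agent 1 only. The state matrix is block tridiagonal, with $\ell^\infty$ norm at most $11$. The Peano–Baker series gives

$$|\dot e_i(t)|\le t(2t+1)\sum_{n\ge i-1}\frac{(11t)^n}{n!}.$$

At $t=N/100$ this tends to zero uniformly for $i>N/2$. Hence $\|\psi(t)\|^2>N/4$ for large $N$. ∎

## V. Role of time-varying heterogeneity on stability margin

### A. Standing-wave modulation

The low frequencies $\omega_j\approx(2j-1)h$ are nearly equally spaced, so the single frequency $2h$ couples each low mode to the next. The same frequency is also twice that of mode 1. The spatial profile in (2) is chosen to remove this parametric resonance.

Indeed, $2\cos(2hi)\phi_j(i)=\phi_{j-1}(i)+\phi_{j+1}(i)$, with $\phi_0=-\phi_1$ and $\phi_{N+1}=0$. Multiplication by $1+2\cos2hi$ therefore has a tridiagonal modal matrix $B$. Its three central diagonals consist of ones, except that

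$$B_{11}=0.$$

Let $s=ht$, let a prime denote $d/ds$, and put

$$G=J^{1/2}BJ^{1/2},\qquad\mathcal G(s)=\cos(2s)\,e^{\mathrm iJs}Ge^{-\mathrm iJs},\qquad\ell=\log N.$$

The first lemma shows that, in suitable coordinates, the modulation nearly preserves the norm. The second supplies a quadratic form that increases as errors move to higher modes.

**Lemma 1.** For $\delta$ below a constant, there is a matrix $M(s)$ with $\|J^aMJ^{-a}\|\le C\delta$ for $|a|\le1$, such that $v=e^{\mathrm iJs}(z+M\bar z)$ satisfies

$$v'=-\mathrm i\delta\,\mathcal Gv+\delta^2Ev-hJDJv.\tag{7}$$

Here $E(s)$ and $D(s)$ are real-linear maps of norm at most $C$, and $\operatorname{Re}(y^*Dy)\ge\frac b6|y|^2$ for all $y$.

**Lemma 2.** For $N\ge N_0$ and $0<\delta\le1$, there is a Hermitian matrix $P(s)$ with $\|J^aPJ^{-a}\|\le C\ell$ for $|a|\le1$, such that

$$P'+\mathrm i\delta[\mathcal G,P]\succeq\big(\tfrac34\delta-C\ell\delta^2\big)I-C\ell\delta h^2J^2 .$$

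**Proof of Theorem 2 (decay).** Consider

$$V=|v|^2-\frac\kappa\ell\,v^*Pv .$$

For small $\kappa>0$ we have $\frac12|v|^2\le V\le2|v|^2$. The Hermitian matrix $\mathcal G$ does not contribute to $(|v|^2)'$. Also $|JPv|\le C\ell|Jv|$. The two lemmas therefore give

$$V'\le-\Big(\frac{3\kappa\delta}{4\ell}-C\delta^2\Big)|v|^2-\Big(\frac b3-C\kappa\Big)h|Jv|^2 .$$

Fix $\kappa$ so small that $C\kappa\le b/6$. Then choose the constant $c$ of the theorem so that $Cc\le\kappa/4$ and $c\le\kappa/8$. Returning to the time $t$, and using $h\ge1/N$, we obtain

$$\dot V\le-W,\qquad W:=4\sigma|v|^2+\tfrac b6|hJv|^2.\tag{8}$$

Thus $\dot V\le-2\sigma V$. The norms $|v|$ and $|z|$ are uniformly equivalent, and $1/N\le r_j\le3$. With (5), this gives the bound on $\Phi$, and hence the bounds on $S$ and $T_s$. The bound on $\mathcal L$ is proved in Section V-C. ∎

### B. Common modulation with one distinct agent

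A common schedule can split the two decay rates of a mode. At depth of order $1/N$ the splitting exceeds the gap to the preceding mode. Any coupling between the modes, however weak, then allows them to be exchanged.

In this subsection we identify $\zeta\in\mathbb C^N$ with a vector in $\mathbb R^{2N}$, and use its Euclidean norm. A *block* is the $2\times2$ part of a matrix belonging to one mode. Common schedules have block diagonal transition matrices.

**Lemma 3.** Let $N\ge N_0$, $2\le n\le N$ and $0\le\theta\le1$. Consider the common schedule

$$u(t)=\theta\varepsilon_n\cos(2\nu_nt),\qquad\varepsilon_n=\frac{17(\gamma_n-\gamma_{n-1})}{4r_n}.\tag{9}$$

Its depth is at most $14b/N$, and $|\zeta(t)|\le2e^{-\gamma_1(t-t')/3}|\zeta(t')|$ for $t\ge t'$. If $\theta=1$, block $n$ has a Floquet exponent with real part greater than $-\gamma_{n-1}$.

Say that a matrix has a *tie at $k$* if its $k$-th and $(k+1)$-th largest eigenvalue moduli, counted with multiplicity, are equal. The next lemma belongs to the theory of [13]. We include a direct proof.

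**Lemma 4.** Let $\mathcal O$ be an open subsemigroup of $\mathrm{SL}_n(\mathbb R)$, $n\geq2$. Suppose that for each $1\le k<n$ it contains a matrix that is diagonalizable over $\mathbb R$ and has a tie at $k$. Then $I\in\mathcal O$.

**Proof of Theorem 3.** Call a schedule on an interval $[0,T]$, $T>0$, *safe* if it obeys the constraints of the theorem on the $u_i$ and if

$$\|\Phi(t,t')\|\le2e^{-\gamma_1(t-t')/4}\quad(0\le t'\le t\le T),\qquad\|\Phi(T,0)\|\le e^{-\gamma_1T/4}.$$

Any concatenation of safe schedules satisfies $\|\Phi(t,t')\|\le4e^{-\gamma_1(t-t')/4}$. By (5), the factor $4$ becomes less than $10$ in the original norm.

Let $\mathcal S\subset\mathrm{SL}_{2N}(\mathbb R)$ be the semigroup generated by the normalized matrices $e^{\bar\gamma T}\Phi(T,0)$ of safe schedules. Its interior $\mathcal O$ satisfies $\mathcal S\mathcal O\subset\mathcal O$. It suffices to prove $I\in\mathcal O$ and to repeat the corresponding concatenation periodically.

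*Step 1: a block diagonal element of $\mathcal O$.* Suppose only $u_N$ is nonzero, and write (4) as $\dot\zeta=(\mathcal A+u_N\mathcal B)\zeta$. Choose

$$0<\eta'\le\min\{\eta,\ b/N,\ \gamma_1/(2\|\mathcal B\|)\}.$$

Every such schedule with $|u_N|\le\eta'$ is safe.

In the coordinates $(\zeta_j,\bar\zeta_j)$ the matrix $\mathcal A$ is diagonal. The entries of $\mathcal B$ have moduli $|\phi_j(N)\phi_l(N)|r_l/2$. These are nonzero, because an eigenvector that vanishes at $N$ also vanishes at $N+1$, and hence everywhere.

The $2N$ eigenvalues of $\mathcal A$ are distinct and lie on the circle with center $-1/b$ and radius $1/b$. Since $\gamma_j<2b\le1/b$, they lie in an open half of it. Two distinct chords of a circle that are equal as vectors have antipodal endpoints. So the differences of distinct ordered pairs of eigenvalues are all different.

It follows that the complex span of $e^{-\mathcal At}\mathcal Be^{\mathcal At}$, for $t$ in any interval, contains every off-diagonal matrix unit. This has two consequences.

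First, $\mathcal A+\bar\gamma I$ and $\mathcal B$ generate the Lie algebra $\mathfrak{sl}_{2N}(\mathbb R)$. The accessibility theorem [14] states that, when the Lie algebra generated by an analytic control system spans the tangent space, the set reachable within any positive time has nonempty interior. Hence $\mathcal O$ has points arbitrarily close to $I$.

Second, fix $T$ with $\nu_jT\notin\pi\mathbb Z$ for all $j$. Let $g(u_N)$ be the normalized transition matrix on $[0,T]$. Its derivative at zero is

$$u_N\mapsto g(0)\int_0^Te^{-\mathcal At}\mathcal Be^{\mathcal At}u_N(t)\,dt .$$

The projection of this derivative on the off-diagonal blocks is surjective. Restrict $u_N$ to a finite-dimensional space of continuous functions on which this remains true. By the implicit function theorem, for $o'\in\mathcal O$ close to $I$ there is a small $u_N$ for which $o=g(u_N)o'$ is block diagonal.

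Then $o\in\mathcal O$, and $o$ is as close to $g(0)$ as we wish. In particular, its blocks have nonreal eigenvalues, whose moduli decrease strictly with $j$.

*Step 2: ties.* The matrix $o$ has a tie at every odd $k$. Now let $k=2(n-1)$, and let $\Pi_\theta$ be the normalized transition matrix of (9) over one period $\pi/\nu_n$. For large $m$, Lemma 3 shows that $m$ periods form a safe schedule. So $\Pi_\theta^mo\in\mathcal O$ for all $\theta\in[0,1]$.

Let $f(\theta)$ be the smallest eigenvalue modulus of $\Pi_\theta^mo$ in the blocks $j<n$, minus the largest in the blocks $j\ge n$. This function is continuous. The blocks of $\Pi_0$ are multiples of rotations with strictly decreasing moduli, so $f(0)>0$ for large $m$.

Put $\alpha=e^{(\bar\gamma-\gamma_{n-1})\pi/\nu_n}$. Block $n$ of $\Pi_1$ has determinant less than $\alpha^2$. By Lemma 3 it has a dominant real eigenvalue $\lambda$ with $|\lambda|>\alpha$. After a small rotation of block $n$ of $o$, if needed, the trace of block $n$ of $\Pi_1^mo$ is asymptotic to a nonzero multiple of $\lambda^m$.

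Block $n-1$ of $\Pi_1^mo$ has determinant equal to a fixed multiple of $\alpha^{2m}$. It therefore has an eigenvalue of modulus at most a fixed multiple of $\alpha^m$. Thus $f(1)<0$ for large $m$. At a zero of $f$ we obtain a block diagonal element of $\mathcal O$ with a tie at $k$.

*Step 3: diagonalizability.* A real $2\times2$ block that is not diagonalizable over $\mathbb R$ can be perturbed, keeping its eigenvalue moduli, to have nonreal eigenvalues with arguments in $\pi\mathbb Q$. Do this to the matrices of Step 2 and take a suitable power. The results lie in $\mathcal O$, retain their ties, and are diagonalizable over $\mathbb R$. Lemma 4 gives $I\in\mathcal O$. The bound on $\mathcal L$ is proved next. ∎

### C. Sensitivity to disturbances and gain errors

For the schedule of Theorem 3, we have $|p|\le N\|\psi\|$. Young's convolution inequality gives $\mathcal L\le40N/\gamma_1=O(N^3)$.

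For the schedule (2), use (3), (6), and the bounds with $a=\pm1/2$ in Lemmas 1 and 2. They show that the disturbance adds at most $C|(hJ)^{1/2}v|\,|d|$ to $\dot V$. Moreover,

$$|(hJ)^{1/2}v|^2\le|v|\,|hJv|\le C\sigma^{-1/2}W.\tag{10}$$

Hence $\dot V\le-W/2+C\sigma^{-1/2}|d|^2$. Integration gives $\int|v|^2\le C\sigma^{-3/2}\int|d|^2$. Since $|p|\le CN^{3/2}|v|$, the proof of Theorem 2 is complete.

**Remark 1.** The design (2) tolerates errors in the schedule. Errors of size at most $\rho$ in the $u_i(t)$ act as a disturbance with $|d|\le\rho|Lp|\le C\rho|(hJ)^{1/2}v|$. By (10), the decay bound persists with $\sigma/2$ in place of $\sigma$ when $\rho$ is at most a small constant times $\sqrt\sigma$.

## VI. Summary

For long platoons with mass-proportional gains and $b\le1/\sqrt2$, the $1/N^2$ margin of symmetric control can be overcome by small time-varying heterogeneity. A standing wave in the position gains gives nearly linear settling time and a smaller disturbance gain. Modulation of depth of order $1/N$ is necessary and sufficient for a size-independent margin, and this margin need not come with exponential amplification.

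We have not determined whether the logarithms in Theorem 2 can be removed. The exact threshold constant between $1/3$ and $14$, and the shortest period in Theorem 3, also remain open.

## References

[1] H. Hao and P. Barooah, "Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin," arXiv:1011.0791, 2010.

[2] P. Barooah, P. G. Mehta and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[3] H. Hao and P. Barooah, "On achieving size-independent stability margin of vehicular lattice formations with distributed control," arXiv:1108.1844, 2011.

[4] I. Herman, D. Martinec, Z. Hurák and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," *IEEE Trans. Automat. Control*, vol. 60, 2015.

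[5] I. Herman, S. Knorn and A. Ahlén, "Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling," *Automatica*, vol. 82, 2017.

[6] A. Tondl, "To the problem of quenching self-excited vibrations," *Acta Technica ČSAV*, vol. 43, 1998.

[7] F. Dohnal and F. Verhulst, "Averaging in vibration suppression by parametric stiffness excitation," *Nonlinear Dynamics*, vol. 54, 2008.

[8] S. M. Meerkov, "Principle of vibrational control: theory and applications," *IEEE Trans. Automat. Control*, vol. 25, 1980.

[9] A. M. Nobili, Y. Qin, C. A. Avizzano, D. S. Bassett and F. Pasqualetti, "Vibrational stabilization of complex network systems," *Proc. American Control Conference*, 2023.

[10] P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš, "Diffusion and mixing in fluid flow," *Ann. of Math.*, vol. 168, 2008.

[11] A. Maspero, "Growth of Sobolev norms in linear Schrödinger equations as a dispersive phenomenon," arXiv:2101.09055, 2021.

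[12] J. Bochi and C. Bonatti, "Perturbation of the Lyapunov spectra of periodic orbits," *Proc. London Math. Soc.*, vol. 105, 2012.

[13] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[14] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

## Appendix

**Proof of Lemma 1.** Put $Z=I+\delta\cos(2s)B$, so that $I+\hat U=Z^2$. Both $\nu_j$ and $r_j$ equal $hJ_j(1+O(h^2J_j^2))$. Also $hJ_j<\pi$, and $\hat U$ is banded with entries $O(\delta)$. So (6) takes the form

$$z'=-\mathrm iJz-\mathrm iA(z+\bar z)-hJD_1Jz,\qquad A=\tfrac12J^{1/2}(Z^2-I)J^{1/2}.$$

Here $D_1$ is a bounded diagonal matrix plus a real-linear map of norm $O(\delta)$. The diagonal entries have real parts $\gamma_j/(hJ_j)^2>b/5$.

Define a tridiagonal matrix $F$ by $F_{11}=0$ and, for $(j,l)\ne(1,1)$,

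$$F_{jl}=\frac{G_{jl}}2\Big(\frac{e^{2\mathrm is}}{J_j+J_l+2}+\frac{e^{-2\mathrm is}}{J_j+J_l-2}\Big).$$

Because $G_{11}=0$,

$$F'+\mathrm i(JF+FJ)=\mathrm i\cos(2s)G.\tag{11}$$

The matrix $\tilde F=F-\frac12\cos(2s)B$ has entries $O(1/j)$. Set

$$M=(Z-I)(Z+I)^{-1}+\delta\tilde F,\qquad H=J+\delta\cos(2s)G,\qquad w=z+M\bar z.$$

Omitting the term with $D_1$ for the moment, differentiation gives $w'+\mathrm iHw=E_1z+E_2\bar z$, where

$$E_1=\mathrm i(H-J-A+MA),\qquad E_2=M'+\mathrm i\big(M(J+A)+HM-A\big).$$

These expressions are holomorphic in a complex parameter $|\delta|\le1/6$, since $\|B\|\le3$. We have $M=\delta F+O(\delta^2)$. So (11) shows that $E_1,E_2$ and their first derivatives in $\delta$ vanish at $\delta=0$.

Write $X\equiv Y$ if $\|X-Y\|$ is bounded uniformly in $N$, $s$ and $|\delta|\le1/6$. Bandedness gives

$$[J,Z]\equiv0,\qquad J\tilde F\equiv\tilde FJ\equiv0,\qquad H\equiv JZ,\qquad A\equiv\tfrac12J(Z^2-I).$$

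Also $M'\equiv0$, and $[J,(Z+I)^{-1}]=-(Z+I)^{-1}[J,Z](Z+I)^{-1}\equiv0$. Therefore

$$E_1\equiv\mathrm iJ\Big[Z-I-\frac{Z^2-I}2+\frac{(Z-I)^2}2\Big]=0,$$

$$E_2\equiv\mathrm iJ\Big[(Z-I)(Z+I)^{-1}\Big(\frac{Z^2+I}2+Z\Big)-\frac{Z^2-I}2\Big]=0.$$

The Schwarz lemma now gives $\|E_1\|+\|E_2\|\le C\delta^2$, uniformly in $N$.

For $|a|\le1$ the matrices $J^aBJ^{-a}$ and $J^a\tilde FJ^{-a}$ are bounded. A Neumann series gives $\|J^aMJ^{-a}\|\le C\delta$ for small $\delta$.

Let $\mathcal Tz=z+M\bar z$. In the equation for $w$, the omitted term is $-hJD_2Jw$, where

$$D_2=(J^{-1}\mathcal TJ)\,D_1\,(J\mathcal T^{-1}J^{-1})=D_1+O(\delta).$$

Finally, $e^{\mathrm iJs}$ is unitary and commutes with $J$. Substituting $v=e^{\mathrm iJs}w$ gives (7). ∎

**Proof of Lemma 2.** Split $G=G_0+G_++G_-$ into its diagonal, superdiagonal and subdiagonal parts. Then

$$\mathcal G=\cos(2s)\big(G_0+e^{-2\mathrm is}G_++e^{2\mathrm is}G_-\big).$$

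Its mean $\bar{\mathcal G}=(G_++G_-)/2$ has off-diagonal entries $a_j=\sqrt{j^2-1/4}$. The Hermitian matrix $K(s)=\int_0^s(\mathcal G-\bar{\mathcal G})$ is a combination of $G_0,G_\pm$ with bounded coefficients.

Let $\ell_j=1+\frac12+\dots+\frac1j$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\beta_j=\ell_j\chi(j/N)$. Let $P_0$ be the Hermitian tridiagonal matrix with zero diagonal and $(P_0)_{j,j+1}=\mathrm i\beta_j$. Define

$$P=P_0-\mathrm i\delta[K,P_0].$$

Direct calculation gives

$$P'+\mathrm i\delta[\mathcal G,P]=\mathrm i\delta[\bar{\mathcal G},P_0]+\delta^2[\mathcal G,[K,P_0]].\tag{12}$$

Say that a banded matrix has *order $m$* if the $n$-th differences along each diagonal are $O_n(j^{m-n})$ for all $n\ge0$. The commutator of diagonals $f$ and $g$, with offsets $a$ and $a'$, has entries

$$f(j)\big(g(j+a)-g(j)\big)-g(j)\big(f(j+a')-f(j)\big)$$

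outside a bounded number of boundary rows. So commutation with a matrix of order $1$ preserves order $0$. The first rows affect only the constants. The last rows play no part, because $\beta_j=0$ for $j\ge N/2$.

The matrices $G_0,G_\pm$ have order $1$, and $P_0/\ell$ has order $0$. Hence $P$ and both commutator expressions on the right of (12) are banded with entries $O(\ell)$. This also proves the bound on $J^aPJ^{-a}$.

It remains to bound $X=\mathrm i[\bar{\mathcal G},P_0]$ from below. With $a_0=\beta_0=0$, its only nonzero entries are

$$X_{jj}=2(a_j\beta_j-a_{j-1}\beta_{j-1}),\qquad X_{j,j+2}=X_{j+2,j}=a_{j+1}\beta_j-a_j\beta_{j+1}.$$

Consider rows $j\le N/5$, where the cutoff is inactive. If $a_j$ is replaced by $j$, these entries become $2(\ell_{j-1}+1)$ and $\ell_{j+1}-1$. The diagonal entry then exceeds the sum of the other absolute entries in its row. The excess is $3/2$ for $j=1$, and $4-\frac1j-\frac1{j+1}$ for $j\ge2$.

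Now $0\le j-a_j\le1/(7j)$, $\ell_j\le j$ and $\ell_{j+1}\le3j/2$. Restoring $a_j$ changes a diagonal entry by at most $2/7$, and each off-diagonal entry by at most $3/14$. The excess remains at least $\frac32-\frac57>\frac34$.

All other rows have entries $O(\ell)$, and there $hJ_j\geq c$. Using $2|y_jy_l|\le|y_j|^2+|y_l|^2$, we obtain

$$X\succeq\tfrac34I-C\ell h^2J^2.$$

Substitution in (12) proves the lemma. ∎

**Proof of Lemma 3.** By (3), $\gamma_n-\gamma_{n-1}\le2bh\omega_n$. Thus $\varepsilon_n\le\frac{17}2bh<14b/N$. Substituting $\zeta_j=e^{-(\gamma_j+\mathrm i\nu_j)t}\xi_j$ in (4) gives

$$\dot\xi_j=-\tfrac{\mathrm i}2u\,r_j\big(\xi_j+e^{2\mathrm i\nu_jt}\bar\xi_j\big).\tag{13}$$

For $j\ge21$ we have $\omega_j\ge26h$. Then $|\xi_j|$ grows at rate at most $\varepsilon_nr_j/2\le\gamma_j/2$, which suffices.

For $j\le20$ or $j=n$, write (13) as $\dot\xi_j=(M_0+M_1(t))\xi_j$, where $M_0$ is the time average. If $j\ne n$, then $M_0=0$. If $j=n$, then $M_0\xi=-\mathrm i\theta\mu\bar\xi$, where

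$$\mu=\tfrac14\varepsilon_nr_n=\tfrac{17}{16}(\gamma_n-\gamma_{n-1}).$$

As a real matrix, this $M_0$ is symmetric with eigenvalues $\pm\theta\mu$.

The terms of $M_1$ have size $O(\varepsilon_nr_j)$ and frequencies of modulus at least $cr_j$. For $j=n$, those moduli are $2\nu_n$ and $4\nu_n$. For $j\le20$ and $j\ne n$, we have $r_j=O(h)$ and $|\nu_j-\nu_n|\ge h$ for large $N$. The latter holds because $\nu_l$ is increasing and $\nu_l/h\to2l-1$ for $l\le21$.

Hence $Y(t)=\int_0^tM_1=O(h)$. The substitution $\xi_j=(I+Y)y$ gives

$$\dot y=\big(M_0+O(h\varepsilon_nr_j)\big)y.$$

For $j\ne n$ the error is $O(h^3)=o(\gamma_1)$. For $j=n$ and large $N$, $|y|$ grows at rate at most $\frac{13}{12}(\gamma_n-\gamma_{n-1})$. Since $\gamma_n\le9\gamma_{n-1}$, mode $n$ still decays at rate at least $\gamma_{n-1}/3$. The substitution costs a factor $1+O(h)\le2$. This proves the decay bound.

Finally, take $j=n$ and $\theta=1$, and let $y_\pm$ be the components of $y$ along orthonormal eigenvectors of $M_0$. Then

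$$\frac d{dt}(y_+^2-y_-^2)\ge2\mu(1-Ch)|y|^2\ge2\mu(1-Ch)(y_+^2-y_-^2).$$

So some solution $\zeta_n$ has exponent at least $-\gamma_n+\mu(1-Ch)$. This exceeds $-\gamma_{n-1}$ for large $N$. ∎

**Proof of Lemma 4.** Call a matrix *regular* if its eigenvalues are real with distinct moduli. Its *frame* is the list of its eigenlines in order of decreasing modulus. We first show that, for regular $g,g'\in\mathcal O$, some element of $\mathcal O$ maps the frame of $g$ to that of $g'$.

Write $g=X\Lambda X^{-1}$ and $g'=X'\Lambda'X'^{-1}$, with diagonal entries in decreasing modulus. Since $\mathcal O$ is open, it contains an $o$ for which $X'^{-1}oX$ has nonzero leading principal minors. Factor this matrix as $N_-\Delta N_+$, with $N_-$ unit lower triangular, $\Delta$ diagonal and $N_+$ unit upper triangular. Then

$$g'^mog^m=e'_m\,f_m\,e_m,\qquad f_m=X'\Lambda'^m\Delta\Lambda^mX^{-1},$$

where

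$$e'_m=X'\Lambda'^mN_-\Lambda'^{-m}X'^{-1}\to I,\qquad e_m=X\Lambda^{-m}N_+\Lambda^mX^{-1}\to I.$$

For large $m$, openness gives

$$g'f_mg=\big(g'(e'_m)^{-1}\big)\big(g'^mog^m\big)\big(e_m^{-1}g\big)\in\mathcal O.$$

This matrix maps the frame of $g$ to the frame of $g'$.

Now perturb the eigenvalues of a matrix with a tie at $k$, keeping its eigenlines and determinant. This gives regular $g,g'\in\mathcal O$ whose frames differ by the transposition $(k,k+1)$. Fix one regular $g_*\in\mathcal O$. Map its frame to that of $g$, and then map the frame of $g'$ to that of $g_*$. The product exchanges eigenlines $k$ and $k+1$ of $g_*$ and preserves the others.

These transpositions generate all permutations. So some $f\in\mathcal O$ permutes the $n$ eigenlines of $g_*$ cyclically. Then $f^n$ is a real scalar matrix of determinant one, and $I=f^{2n}\in\mathcal O$. ∎
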